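\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HKL}{\widehat{H}_{\mathrm{tKL}}}
\newcommand{\HKSG}{\widehat{H}_{\mathrm{tKSG}}}

\begin{document}

\begin{frontmatter}

\title{Entropy Estimation with Truncated k-NN Cells: A Short Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearest neighbor entropy estimators are biased near the boundary of the support. Ao and Li addressed this by truncating the cells of the Kozachenko-Leonenko (KL) and Kraskov-St\"ogbauer-Grassberger (KSG) estimators, and they bounded the bias and variance of both. We give a short proof of all four bounds, based on two ingredients. First, the volume of a cell is expressed, up to an explicit error, through order statistics of uniform variables, which for a KSG cell is done by cutting a slightly larger cube into slabs. Second, one counting argument controls the variance of both estimators. The proof needs no tail estimate, no density of the neighbor distances and no separate treatment of the boundary. It also removes the logarithmic factors from the KSG bounds and shows that the truncated KSG estimator is exactly unbiased for the uniform distribution.
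\end{abstract}

\end{frontmatter}

\section{Introduction}

The differential entropy of a random vector $X$ with density $p$,
\[
H(X)=-\int p(x)\log p(x)\,dx,
\]
must often be estimated from samples alone. Two standard estimators use the $k$ nearest neighbors (k-NN) of each sample. The KL estimator \cite{KL} encloses the neighbors in a ball, and the KSG estimator \cite{KSG} encloses them in a rectangle.

Ao and Li \cite{AL} proposed to map the samples to the unit cube so that they become nearly uniform, and to discard the part of each cell that leaves the cube. Their Theorem~1 states that the truncated KL (tKL) estimator has variance $O(N^{-1})$ and bias $O(N^{-1/d})$, where $N$ is the sample size and $d$ the dimension. The constant in the bias bound vanishes for the uniform distribution, which is the reason for uniformizing. Their Theorem~2 gives the same rates for the truncated KSG (tKSG) estimator up to a factor $(\log N)^{k+2}$, but does not yield zero bias in the uniform case.

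The goal of this work is a short, self-contained proof of both theorems. It has two ingredients. The first is to work with the probability masses of sets whose masses have an exactly known law. For tKL the cell itself is such a set. For tKSG we use the cube that reaches the $(k+1)$-th neighbor, together with one slab of this cube for each coordinate. The second ingredient is a variance bound that holds for any function of a point and its neighbors. We obtain Theorem~1 of \cite{AL} with the same bias constant, and Theorem~2 of \cite{AL} in a stronger form. The only outside results used are the Efron-Stein inequality and the standard facts on uniform order statistics.

Section~\ref{sec:knn} defines the estimators and discusses earlier analyses. Section~\ref{sec:bounds} states the bounds and applies them to uniformization, and Section~\ref{sec:conclusion} concludes. The complete proofs of the two theorems are in \ref{app}.

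\section{k-NN Based Entropy Estimation}\label{sec:knn}

\subsection{Truncated KL/KSG Estimators}

Let $\Q=[0,1]^d$. We write $\|\cdot\|$ for the maximum norm, $\mu$ for Lebesgue measure and $\psi$ for the digamma function. A point $x\in\Q$ and a set $Y\subset \Q$ of $k$ points determine a truncated cube and a truncated rectangle,
\begin{align*}
K_{\mathrm{KL}}(x,Y)&=\{z\in\Q:\ \|z-x\|\le \max_{y\in Y}\|y-x\|\},\\
K_{\mathrm{KSG}}(x,Y)&=\{z\in\Q:\ |z_a-x_a|\le \max_{y\in Y}|y_a-x_a|\ \text{ for } a=1,\dots,d\}.
\end{align*}
Let $X_1,\dots,X_N$ be i.i.d.\ with density $p$ on $\Q$, and let $1\le k<N$. Denote by $Y_i$ the set of the $k$ nearest neighbors of $X_i$ among the other samples, in the maximum norm. The estimators of \cite{AL} are
\begin{align*}
\HKL(X)&=-\psi(k)+\psi(N)+\frac1N\sum_{i=1}^N\log\mu\big(K_{\mathrm{KL}}(X_i,Y_i)\big),\\
\HKSG(X)&=-\psi(k)+\psi(N)+\frac{d-1}{k}+\frac1N\sum_{i=1}^N\log\mu\big(K_{\mathrm{KSG}}(X_i,Y_i)\big).
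\end{align*}
The side lengths of these cells are the quantities $\xi$ and $\zeta$ of \cite[Definitions 1--3]{AL}.

\subsection{Convergence Analysis}

The usual analysis of the KL bias starts from the Beta law of the mass of a k-NN ball \cite{KSG,BD}. Singh and P\'oczos \cite{SP} combine this law with moment bounds for the radius, which they derive from Chernoff bounds, and \cite{AL} follows them. Our tKL bias proof starts from the same identity, and then bounds the radius by Jensen's inequality.

The usual analysis of the variance combines the Efron-Stein inequality \cite{ES} with a bound on the degree of the k-NN graph, which goes back to Stone's cone lemma \cite{Stone}; see \cite{Evans,BD,SP,JGH}. Lemma~\ref{lem:var} is a streamlined form of that argument. The closest version is that of Jiao, Gao and Han \cite{JGH} for the KL estimator on a torus, which also rescales the cell volumes by $N$ and uses the Beta law. We sum over the deleted sample before taking expectations. As a result we never need the law of a cell conditioned on being affected by the deletion, and the same lines cover cubes and rectangles. Some rescaling is necessary. The variance proof in \cite{AL} asserts a bounded second moment for the log-volume itself, but in the uniform case its mean is $\psi(k)-\psi(N)$. We add $\psi(N)$ first.

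For rectangles, the correction $(d-1)/k$ comes from \cite{KSG}, where it is computed from the joint density of the side lengths; see also \cite{Zhu}. The proof in \cite{AL} expands that density by Fa\`a di Bruno's formula and compares it with the density for a uniform distribution. It treats the interior, a boundary layer and the large cells separately. Lemma~\ref{lem:slab} replaces all of this. It starts from the classical fact that the samples inside a nearest neighbor ball are conditionally i.i.d.\ \cite{KR}, which we reprove. We have not found its slab argument in the literature. The KSG estimator of mutual information, analyzed in \cite{GOV,GW}, is a different statistic based on marginal counts.

\section{Error Bounds for the Truncated Estimators}\label{sec:bounds}

\subsection{Bias and Variance}

Our hypotheses are those of \cite[Assumption 1]{AL}.

\begin{assumption}\label{as}
The density $p$ is supported on $\Q$, continuous on $\Q$ and differentiable in the interior $\Q^o$, with
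\[
C_1=\inf_{\Q}p>0,\qquad C_2=\sup_{\Q^o}\|\nabla p\|_1<\infty .
\]
\end{assumption}

We put $L=C_2/C_1$ and begin with the tKL estimator.

\begin{theorem}\label{thm1}
Under Assumption~\ref{as}, for all $d\ge1$ and $1\le k<N$,
\[
\big|\E[\HKL(X)]-H(X)\big|\le \frac{C_2}{C_1^{1+1/d}}\Big(\frac kN\Big)^{1/d},
\qquad
\Var[\HKL(X)]\le\frac CN,
\]
where $C$ depends only on $k$, $d$ and $L$.
\end{theorem}

\begin{proof}[Outline]
The details are in \ref{app:kl}.
\begin{enumerate}
\item Up to an error of $L$ times its radius, the log-volume of a cell equals its log-mass minus $\log p$ at its center.
\item The mass is a uniform order statistic, and it is at least $C_1$ times the $d$-th power of the radius. This gives the bias bound.
\item Deleting one sample changes at most $k2^d$ other cells, and each cell is changed by only $k$ such deletions. This gives the variance bound.\qedhere
\end{enumerate}
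\end{proof}

The tKSG estimator obeys bounds of the same form.

\begin{theorem}\label{thm2}
Under Assumption~\ref{as}, for all $d\ge1$ and $1\le k<N$,
\begin{gather*}
\big|\E[\HKSG(X)]-H(X)\big|\le (2d-1)\frac{C_2}{C_1^{1+1/d}}\Big(\frac{k+1}N\Big)^{1/d},\\
\Var[\HKSG(X)]\le\frac {C'}N,
\end{gather*}
where $C'$ depends only on $k$, $d$ and $L$.
\end{theorem}

\begin{proof}[Outline]
The details are in \ref{app:ksg}.
\begin{enumerate}
\item Inside the truncated cube that reaches the $(k+1)$-th neighbor, the first $k$ neighbors are conditionally i.i.d.
\item The tKSG cell is the intersection of $d$ slabs of this cube. Its relative volume is the product of their relative volumes.
\item The relative mass of each slab is the maximum of $k$ uniform variables, whose logarithm has mean $-1/k$. Since $\psi(k+1)-d/k=\psi(k)-(d-1)/k$, this is exactly what the correction term cancels. The rest is as in Theorem~\ref{thm1}.\qedhere
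\end{enumerate}
\end{proof}

Theorem~\ref{thm1} is Theorem~1 of \cite{AL}. Theorem~2 of \cite{AL} bounds the bias and the variance by constant multiples of
\[
\frac{(\log N)^{k+2}}{C_1^{k+1}N^{1/d}}\qquad\text{and}\qquad\frac{(\log N)^{k+2}}{N},
\]
respectively. Both bounds follow from Theorem~\ref{thm2}, because $C_1\le1$, $1+1/d\le k+1$ and $\log N\ge\log 2$. Taking $C_2=0$ gives the next statement, of which \cite{AL} obtained the tKL half.

\begin{corollary}
If $X$ is uniform on $\Q$, then $\HKL(X)$ and $\HKSG(X)$ are unbiased for every $N>k$.
\end{corollary}

\subsection{Estimating Entropy after a Transformation}

Now let $X$ have a density $p_X$ on $\mathbb{R}^d$ with $\E|\log p_X(X)|<\infty$. Let $f:\mathbb{R}^d\to\Q^o$ be a diffeomorphism learned from data independent of $X_1,\dots,X_N$, and put $Z=f(X)$. The uniformizing mapping (UM) estimator of \cite{AL} is
\[
\widehat H_{\mathrm{UM}}(X)=\widehat H(Z)-\frac1N\sum_{i=1}^N\log|\det\nabla f(X_i)|,
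\]
where $\widehat H(Z)$ is the tKL or tKSG estimator computed from the points $f(X_i)$.

\begin{corollary}
Suppose that, given $f$, the density $p_Z$ of $Z$ is differentiable on $\Q^o$, and that $C_2^N:=\sup_{\Q^o}\|\nabla p_Z\|_1\le\bar C$ almost surely for a constant $\bar C<1$. Then, for either estimator,
\[
\big|\E[\widehat H_{\mathrm{UM}}(X)]-H(X)\big|\le\frac{(2d-1)\,\E[C_2^N]}{(1-\bar C)^{1+1/d}}\Big(\frac{k+1}{N}\Big)^{1/d}.
\]
In particular, the bias is $o(N^{-1/d})$ if $C_2^N\to0$ in probability.
\end{corollary}

\begin{proof}
Condition on $f$. Since $p_X(x)=p_Z(f(x))|\det\nabla f(x)|$, we have $-\E\log|\det\nabla f(X)|=H(X)-H(Z)$. The conditional bias is therefore that of $\widehat H(Z)$. The density $p_Z$ is Lipschitz, so it extends continuously to $\Q$. It has average $1$ and oscillation at most $\bar C$, so $p_Z\ge1-\bar C$. Apply Theorem~\ref{thm1} or~\ref{thm2} and average over $f$. The last claim follows by bounded convergence.
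\end{proof}

\section{Conclusion}\label{sec:conclusion}

The error bounds for both truncated estimators follow from the probability integral transform and one counting argument. Truncation causes no extra work, because a truncated cube is still a product of intervals. The proof also shows that uniformization is justified for tKSG in the same way as for tKL, which agrees with the experiments in \cite{AL}. We have not tried to optimize the variance constants, and we do not know whether the factor $2d-1$ in Theorem~\ref{thm2} can be replaced by an absolute constant.

\appendix

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{app}

\subsection{Definitions}

Let $P$ be the law with density $p$, and let $B(x,r)=\{z\in\Q:\|z-x\|\le r\}$. For $1\le l<N$, let $R_l$ be the distance from $X_1$ to its $l$-th nearest neighbor, and set $R_N=1$. Put
\[
B_l=B(X_1,R_l),\qquad U_l=P(B_l),\qquad \sigma_l^2=\psi(l)^2+\psi'(l).
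\]
Thus $R_l\le1$, $B_N=\Q$ and $U_N=1$. Almost surely the distances from each sample to the others are distinct and all cells have positive volume. We work on this event.

\subsection{Preliminary lemmas}

\begin{lemma}[Volume and mass]\label{lem:vol}
If $x\in\Q$ and $A\subset B(x,r)$ is a Borel set of positive volume, then
\[
\big|\log\mu(A)-\log P(A)+\log p(x)\big|\le Lr .
\]
Moreover, $|\log p|\le L$ on $\Q$.
\end{lemma}

\begin{proof}
Since $\|\nabla\log p\|_1\le L$, the function $\log p$ is $L$-Lipschitz on $\Q$ in the maximum norm. Hence $p$ lies between $p(x)e^{-Lr}$ and $p(x)e^{Lr}$ on $A$, and so does its average $P(A)/\mu(A)$. For the last claim take $A=\Q$ and $r=1$.
\end{proof}

\begin{lemma}[Cubes]\label{lem:cube}
For $1\le l\le N$,
\[
\E\log U_l=\psi(l)-\psi(N),\quad
\E\big(\psi(N)+\log U_l\big)^2\le\sigma_l^2,\quad
\E R_l\le\Big(\frac{l}{C_1N}\Big)^{1/d}.
\]
\end{lemma}

\begin{proof}
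Given $X_1=x$, the function $F(r)=P(B(x,r))$ is the continuous distribution function of $\|X_i-x\|$ for $i\ge2$. So for $l<N$, $U_l$ is the $l$-th smallest of $N-1$ independent uniform variables, and has the law $\mathrm{Beta}(l,N-l)$. Therefore
\[
\E U_l=l/N,\qquad \E\log U_l=\psi(l)-\psi(N),\qquad \Var[\log U_l]=\psi'(l)-\psi'(N).
\]
These formulas also hold for $l=N$, and they give the first two claims. Every side of $B_l$ has length at least $R_l$, so $C_1R_l^d\le U_l$. Jensen's inequality gives the third claim.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Let $h(x,Y)$ be a measurable function of a point and a set of $k$ points, and let $m=\min\{k+1,N-1\}$. Let $M_i$ be the maximum of $|h(X_i,Y)|$ over the $k$-subsets $Y$ of the $m$ nearest neighbors of $X_i$. If $\E M_1^2<\infty$, then
\[
\Var\Big[\frac1N\sum_{i=1}^Nh(X_i,Y_i)\Big]\le\frac{(1+k2^d)(1+4k)}{N}\,\E M_1^2 .
\]
\end{lemma}

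\begin{proof}
If $N=k+1$, the variance is at most $\E M_1^2$ and $N\le1+4k$. So let $N\ge k+2$, and write $i\to j$ when $X_j\in Y_i$.

For each $j$, at most $k2^d$ indices satisfy $i\to j$. Otherwise $k+1$ of the corresponding samples lie in one closed orthant with vertex $X_j$. Let $X_i$ be one of these that is farthest from $X_j$. Two numbers of the same sign differ by at most the larger absolute value. Hence the other $k$ samples are within distance $\|X_i-X_j\|$ of $X_i$. As there are no ties, this contradicts $i\to j$.

Let $S=\sum_ih(X_i,Y_i)$, and let $S_j$ be the same statistic computed from the sample without $X_j$. The deletion removes the $j$-th term, and changes the $i$-th term only if $i\to j$. The new $i$-th term uses $k$ of the $k+1$ nearest neighbors of $X_i$. Hence $|S-S_j|\le M_j+2\sum_{i:\,i\to j}M_i$. Apply the Cauchy-Schwarz inequality and sum over $j$. Each $i$ satisfies $i\to j$ for exactly $k$ indices $j$, so
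\begin{align*}
\sum_j(S-S_j)^2&\le(1+k2^d)\sum_j\Big(M_j^2+4\sum_{i:\,i\to j}M_i^2\Big)\\
&=(1+k2^d)(1+4k)\sum_iM_i^2 .
\end{align*}
The Efron-Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var[S]\le\sum_j\E(S-S_j)^2$ whenever $S$ is a square-integrable function of independent variables and each $S_j$ is a square-integrable function of all but the $j$-th. Dividing by $N^2$ completes the proof.
\end{proof}

The last lemma is needed only for Theorem~\ref{thm2}.

\begin{lemma}[Rectangles]\label{lem:slab}
Let $k\le l<N$. List the $l$ nearest neighbors of $X_1$ in the order of their sample indices, and let $Y$ consist of the entries in $k$ fixed positions of the list. There are variables $W_1,\dots,W_d$, each distributed as the maximum of $k$ independent uniform variables on $[0,1]$, such that
\[
\Big|\log\mu\big(K_{\mathrm{KSG}}(X_1,Y)\big)+\log p(X_1)-\log U_{l+1}-\sum_{a=1}^d\log W_a\Big|\le(2d-1)LR_{l+1}.
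\]
\end{lemma}

\begin{proof}
Write $x=X_1$, $B=B_{l+1}$ and $K=K_{\mathrm{KSG}}(x,Y)$. Define the slabs and their relative masses by
\[
A_a=\{z\in B:\ |z_a-x_a|\le\max_{y\in Y}|y_a-x_a|\},\qquad W_a=P(A_a)/P(B).
\]
The box $A_a$ is $B$ with its $a$-th side replaced by that of $K$. Hence
\[
\log\mu(K)=\sum_{a=1}^d\log\mu(A_a)-(d-1)\log\mu(B).
\]
Applying Lemma~\ref{lem:vol} with $r=R_{l+1}$ to these $2d-1$ logarithms gives the inequality.

To find the law of $W_a$, fix a set $I\subset\{2,\dots,N\}$ of size $l$, and condition on all $X_i$ with $i\notin I$. Let $r$ be the distance from $x$ to the closest other sample with index outside $I$, with $r=1$ if there is none. The $l$ nearest neighbors have index set $I$ exactly when $X_i\in B(x,r)$ for every $i\in I$, and in that case $B=B(x,r)$. This is a product event. Given it, the $X_i$ with $i\in I$ are therefore i.i.d.\ with law $P(\cdot\mid B)$, and so are the $k$ points of $Y$.

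Let $F_a$ be the distribution function of $|z_a-x_a|$ when $z\sim P(\cdot\mid B)$. It is continuous, so $W_a=\max_{y\in Y}F_a(|y_a-x_a|)$ is conditionally the maximum of $k$ independent uniform variables. This law does not depend on the conditioning.
\end{proof}

\subsection{Proof of the bounds for the truncated KL estimator}\label{app:kl}

\textit{Bias.} The cell of $X_1$ is $B_k$. By symmetry and Lemmas~\ref{lem:vol} and~\ref{lem:cube},
\begin{align*}
\big|\E[\HKL(X)]-H(X)\big|&=\big|\E[\log\mu(B_k)-\log U_k+\log p(X_1)]\big|\\
&\le L\,\E R_k\le\frac{C_2}{C_1^{1+1/d}}\Big(\frac kN\Big)^{1/d}.
\end{align*}

\textit{Variance.} Up to an additive constant, $\HKL(X)$ is the average in Lemma~\ref{lem:var} with $h=\psi(N)+\log\mu(K_{\mathrm{KL}})$. Every cell that enters $M_1$ is $B_k$ or $B_{k+1}$. By Lemma~\ref{lem:vol},
\[
M_1\le2L+\max_{l\in\{k,k+1\}}|\psi(N)+\log U_l| .
\]
Lemma~\ref{lem:cube} gives $\E M_1^2\le8L^2+2\sigma_k^2+2\sigma_{k+1}^2$, and Lemma~\ref{lem:var} proves the claim. \qed

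\subsection{Proof of the bounds for the truncated KSG estimator}\label{app:ksg}

In Lemma~\ref{lem:slab}, each $W_a^k$ is uniform. Thus $\E\log W_a=-1/k$ and $\E(\log W_a)^2=2/k^2$.

\textit{Bias.} Take $l=k$ in Lemma~\ref{lem:slab}, so that $Y=Y_1$. By Lemma~\ref{lem:cube},
\[
\E\Big[\log U_{k+1}+\sum_{a=1}^d\log W_a\Big]=\psi(k+1)-\psi(N)-\frac dk=\psi(k)-\psi(N)-\frac{d-1}k .
\]
This is the negative of the constant in the definition of $\HKSG(X)$. Taking expectations in Lemma~\ref{lem:slab} therefore gives
\[
\big|\E[\HKSG(X)]-H(X)\big|\le(2d-1)L\,\E R_{k+1}\le(2d-1)\frac{C_2}{C_1^{1+1/d}}\Big(\frac{k+1}N\Big)^{1/d}.
\]

\textit{Variance.} Use Lemma~\ref{lem:var} with $h=\psi(N)+\log\mu(K_{\mathrm{KSG}})$. At most $k+1$ sets $Y$ enter $M_1$, one for each choice of $k$ positions out of $m$. For each of them, Lemma~\ref{lem:slab} with $l=m$ and the bound $|\log p|\le L$ give
\[
|h(X_1,Y)|\le2dL+|\psi(N)+\log U_{m+1}|+\sum_{a=1}^d|\log W_a| .
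\]
By Lemma~\ref{lem:cube} and the triangle inequality in $L^2$,
\[
\E M_1^2\le(k+1)\big(2dL+\sigma_{m+1}+\sqrt2\,d/k\big)^2 .
\]
Since $m\in\{k,k+1\}$, this is bounded in terms of $k$, $d$ and $L$, and Lemma~\ref{lem:var} proves the claim. \qed

\end{document}
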